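# Seeded Histograms under Continual Observation: How Long Must the Seed Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private running histogram can be served without keeping state. Each answer is computed from the time, the current true histogram, and a secret seed that regenerates earlier noise. We ask how long this seed must be for a stream of length $T$, when fresh randomness is free. For one counter with constant privacy parameters, the optimal error with an $s$-bit seed is $\Theta(\sqrt{T/s})$ until it becomes polylogarithmic. Computational privacy can beat this bound if and only if one-way functions exist. For histograms over a large or unknown domain with polylogarithmic error, every mechanism that treats items separately needs $\tilde\Omega(T^2)$ seed bits. We show that rounding the items jointly brings this down to $\tilde O(T^{1+\gamma})$ for every $\gamma>0$. The exponent $1$ cannot be lowered.

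## 1 Introduction

Many analytics services publish counts that change as data arrives. A health website, for instance, may report how often each symptom has been searched so far. Differential privacy (DP) under continual observation [3, 5] protects each search against an observer of all the reports. Over $T$ rounds, the Binary Mechanism does so with error $\mathrm{polylog}(T)$, whereas independent noise in every round gives error about $\sqrt T$. The gain comes from reusing noise across rounds.

Rivera Cardoso and Rogers [21] consider platforms in which the privacy layer receives only the current aggregate histogram. They observe that the Binary Mechanism still runs there, because a seed can reproduce its old noise. The same is true of their histogram algorithms `KnownBase` and `UnkBase`, the second of which handles an unknown domain. Jain et al. [15] describe this model as keeping the current sums and the seed of a pseudorandom function.

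The privacy proofs, however, assume truly random noise. How long a seed does an information-theoretic guarantee require? We let the mechanism toss any number of fresh coins in each round, and charge only for the randomness that the rounds share.

Histograms make the question harder. A mechanism that stores the stream need only perturb an item in the time intervals where it occurs. A mechanism that sees only the histogram cannot identify those intervals. Accordingly, `UnkBase` uses a full tree of noise for each item seen, or about $T\min\{d,T\}$ noise values on a domain of size $d$. Limited independence gives a seed of roughly that length, and we know of no better earlier bound. Table 1 shows our results.

| Setting | Seed bits necessary | Seed bits sufficient |
|---|---|---|
| One counter | $\tilde\Omega(T)$ (Theorem 2) | $\tilde O(T)$ |
| Histogram, item by item | $\tilde\Omega(T\min\{d,T\})$ (Theorem 4) | $\tilde O(T\min\{d,T\})$ |
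| Histogram, any mechanism | $\tilde\Omega(T)$ (Theorem 2) | $\tilde O(T^{1+\gamma})$ (Theorem 5) |

*Table 1: Seed length for polylogarithmic error, with one item per event, constant $\epsilon$, and $\delta=1/\mathrm{poly}(T)$. Here $\gamma>0$ is any constant. Tildes hide powers of $\log T$ and, in upper bounds, a factor $\log d$.*

Earlier lower bounds concern other resources. For unrestricted counters, the optimal error is polylogarithmic [1, 12]. Dwork, Naor and Vadhan [7] limit stateless query answering, and Cohen et al. [4] extend their argument to retroactive mechanisms. Those results restrict dependence on the history and do not measure shared randomness. Epasto, Lyu and Manurangsi [9] bound writable memory under user-level privacy. A counter needs only $O(\log T)$ writable words, so a read-only seed behaves very differently.

The closest work is on the randomness complexity of one-shot DP, begun by Canonne, Su and Vadhan [2] and continued in [10, 11]. We take from it the idea of saving randomness by rounding a noisy vector. Our rounding is a standard exponential-clock partition in the spirit of [16, 18], and cutting a stream into blocks with noisy numbers of events comes from [6]. Our counter lower bound adapts Shannon's key-length argument [22]. Turning such an entropy bound into a one-way function follows Impagliazzo and Luby [14] and Naor and Rothblum [20]. Computational and statistical DP are known to differ for two parties [17]. Our separation uses one curator but relies on statelessness.

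We make three contributions. First, we find the trade-off between seed length and error for a counter, and show that beating it computationally is equivalent to the existence of one-way functions. Second, we prove that the quadratic seed of `KnownBase` and `UnkBase` is unavoidable for mechanisms that treat items separately. Third, we give a mechanism, `NestedBase`, that attains polylogarithmic error over an unknown domain with a nearly linear seed.

## 2 Preliminaries

A stream consists of events $\omega_1,\dots,\omega_T\subseteq\mathcal U$, where $|\mathcal U|=d$ and $|\omega_t|\le\Delta_0$. It is fixed in advance. Its histogram at time $t$ has counts $h_t^u=|\{t'\le t:u\in\omega_{t'}\}|$. Neighboring streams differ in one round, in which one of them has the empty event. We assume $T\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/100$.

Two random variables are *$(\epsilon,\delta)$-indistinguishable* if the probability of any set under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. A mechanism is *$(\epsilon,\delta)$-DP* if its full output sequences on neighboring streams are $(\epsilon,\delta)$-indistinguishable. We use basic composition and three standard facts [8].

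- Streams that are $k$ neighbor steps apart give $(k\epsilon,ke^{k\epsilon}\delta)$-indistinguishable outputs.
- Changing both distributions by $\eta$ in total variation increases $\delta$ by at most $4\eta$.
- Gaussian noise of standard deviation $O(\Delta\sqrt{\log(1/\delta)}/\epsilon)$ makes vectors at Euclidean distance at most $\Delta$ $(\epsilon,\delta)$-indistinguishable.

**Definition 2.1.** A *stateless mechanism with an $s$-bit seed* draws a secret uniform $R\in\{0,1\}^s$ once. Its output in round $t$ is a function of $t$, $h_t$, $R$, and fresh randomness that is independent across rounds. The output lists items with estimates $\hat h_t^u$, and unlisted items have estimate $0$. The mechanism has *error $\alpha$* if
$$\Pr[|\hat h_t^u-h_t^u|\le\alpha]\ge0.99$$
for every stream, round and item. It works over an *unknown domain* if it lists only items with positive count. A *counter* is the case $d=1$.

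Let $\mathrm{DLap}(\sigma)$ be the law on $\mathbb Z$ with mass proportional to $e^{-|z|/\sigma}$. It satisfies $\Pr[|z|>x]\le2e^{-x/\sigma}$. Put $L=\lfloor\log_2T\rfloor+1$.

*Tree noise* of scale $\sigma$ assigns an independent $\zeta_I\sim\mathrm{DLap}(\sigma)$ to each dyadic interval $I\subseteq[T]$. Its value $Z(k)$ is the sum of $\zeta_I$ over the at most $L$ intervals in the binary decomposition of $[k]$, and $Z(0)=0$. Vector-valued tree noise has independent coordinates. The *variation* of a sequence is $\mathrm{var}(v)=\sum_{k=1}^T\|v_k-v_{k-1}\|_1$.

**Lemma 2.1.** Let $v$ be a sequence of integer vectors with $v_0=0$. Some translation of $\zeta$ adds $v_k$ to every $Z(k)$ and changes the probability of each outcome by a factor of at most $\exp(L\,\mathrm{var}(v)/\sigma)$.

*Proof.* Add $v_b-v_a$ to $\zeta_{(a,b]}$. The sums telescope. Intervals of one length are disjoint, so their total translation is at most $\mathrm{var}(v)$. ∎

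It is convenient to design mechanisms with a large table of independent entries in place of a seed.

**Lemma 2.2.** Suppose the table has at most $2^w$ entries, each samplable within total variation $\eta/q$ from $w$ uniform bits. Suppose each stream determines a set of at most $q$ entries outside which nothing is read. Then a $qw$-bit seed simulates the mechanism within total variation $\eta$ on every stream.

*Proof.* Let the seed be a uniform polynomial of degree less than $q$ over $\mathbb F_{2^w}$. Sample each entry from the polynomial's value at that entry's index. Any $q$ such values are independent and uniform. ∎

## 3 Binary Mechanism: One Counter with a Short Seed

We begin with a counter that spends its seed across blocks of time and uses fresh noise within them.

**Theorem 1.** For every power of two $n\le T$, there is an $(\epsilon,\delta)$-DP stateless counter with a seed of $O(n\log(2/\epsilon)+\log(1/\delta))$ bits and error
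$$O\Big(\epsilon^{-1}\big(\sqrt{T\log(1/\delta)/n}+\log^{5/2}(2n)\big)\Big).$$

*Proof.* Split time into blocks of $\lceil T/n\rceil$ rounds, and let $b(t)\in[n]$ be the block containing $t$. Let $Z$ be tree noise on $[n]$, with scale $4(i+1)^2/\epsilon$ on intervals of length $2^i$. Release $h_t+Z(b(t))$ plus fresh Gaussian noise.

An extra event at time $t^*$ adds to the counts the step $\mathbf 1\{b(t)>b(t^*)\}$ and a vector with at most $\lceil T/n\rceil$ unit entries. The step is absorbed by moving at most one $\zeta_I$ of each length by one. This costs $\sum_i\epsilon/(4(i+1)^2)<\epsilon/2$. Calibrate the Gaussian noise to hide the remaining vector with parameters $(\epsilon/2,\delta/4)$. Chebyshev's inequality gives the error bound.

Let $p$ be the law of $\zeta$ and put $Q=\sum_\zeta\sqrt{p(\zeta)}$. A variable of scale $\sigma\ge1$ contributes a factor $O(\sqrt\sigma)$ to $Q$. Hence
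$$\log Q=O\Big(\sum_i n2^{-i}\log\frac{2(i+1)}{\epsilon}\Big)=O(n\log(2/\epsilon)).$$
Outcomes with $\sqrt{p(\zeta)}<\eta/Q$ have total mass at most $\eta$, and there are at most $Q^2/\eta^2$ others. So $\lceil\log_2(Q^2/\eta^3)\rceil$ bits sample $\zeta$ within total variation $2\eta$. Take $\eta=\delta/100$. ∎

### 3.1 Lower Bound

We hide independent bits in separate windows of the stream. Someone who knows the seed can recover most of them from the outputs, so the seed must act as a one-time pad.

Fix a stateless counter with error $\alpha$. Let $k,q$ be positive integers with $k\mid q$, $q\ge k^2$ and $qk>2\alpha$. The stream has $n$ windows with independent uniform bits $B_1,\dots,B_n$. Window $j$ starts with $k$ rounds that add $kB_j$ to the count. It continues with $64q/k$ independent *probes*. A probe that starts at count $z+kB_j$ does the following.

1. Partition $\{0,\dots,q-1\}$ into blocks of $k$ consecutive numbers and choose a uniform block. Draw *levels* $a_1,\dots,a_k$ independently and uniformly from it.
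2. For $i=1,\dots,k$, raise the count to $z_i+k(a_i+B_j)$, where $z_i=z+ik^2$. Then *pause* for $q$ empty rounds.
3. Raise the count to $z+k^3+qk+kB_j$.

All these increments are positive and do not depend on $B_j$. The first is at most $2qk$, those between pauses are at most $2q$, and the last is at most $qk$. We reserve exactly these numbers of rounds, padding with empty events. The pause times are then fixed, and the baselines $z_i$ depend only on $B_1,\dots,B_{j-1}$. A probe takes at most $6qk$ rounds and a window at most $400q^2$.

Let $O_j$ consist of the levels of window $j$ and the outputs during its pauses. Put $X_j=(O_1,B_1,\dots,O_{j-1},B_{j-1},O_j)$.

**Lemma 3.1.** Suppose $n>5s$ and $400q^2n\le T$. For uniform $J\in[n]$, a sample from the posterior of $B_J$ given $(J,X_J)$ equals $B_J$ with probability at least $0.8$.

*Proof.* Fix $j$, the earlier bits, and the seed. Number the $64q$ pauses of window $j$ by $i$. For $t$ in pause $i$ and $0\le a\le q$, let $p_t(a)$ be the probability that the output exceeds $z_i+qk/2$ when the count is $z_i+ka$. Let $g_i(a)$ be the average of $p_t(a+1)-p_t(a)$ over the pause, and put
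$$\Gamma_i=\sum_{a<q}g_i(a)\in[-1,1].$$
Accuracy at counts $z_i$ and $z_i+qk$ gives $\mathbb E_R\Gamma_i\ge0.98$. By Markov's inequality, the average of the $\Gamma_i$ is at least $1/2$ with probability at least $0.96$ over the seed. Consider such a seed.

We test $B_j$ using the levels and the threshold indicators. The affinity $\sum\sqrt{PQ}$ of two laws is multiplicative over independent coordinates. For Bernoulli laws with means $p,p'$ it is at most $e^{-(p-p')^2/2}$. Given the seed, the levels and $B_j$, the indicators are independent. So the affinity between the cases $B_j=0$ and $B_j=1$ is at most
$$\mathbb E\exp\Big(-\tfrac12\sum_i q\,g_i(a_i)^2\Big).$$

By Cauchy–Schwarz, we can choose $0\le\psi_i(a)\le q\,g_i(a)^2$ with $\sum_a\psi_i(a)=\Gamma_i^2\le1$. For a probe with chosen block $Q$, define
$$\Psi(Q)=\frac1k\sum_{i\text{ in the probe}}\ \sum_{a\in Q}\psi_i(a)\le1.$$
On $[0,1]$ we have $e^{-x/2}\le1-x/3$ and $e^{-x/3}\le1-x/4$. Given $Q$, the probe's factor in the expectation is therefore at most $e^{-\Psi(Q)/3}\le1-\Psi(Q)/4$. Also $\mathbb E\Psi(Q)=\sum_{i\text{ in the probe}}\Gamma_i^2/q$. Multiplying over probes bounds the affinity by
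$$\exp\Big(-\frac1{4q}\sum_i\Gamma_i^2\Big)\le e^{-4}.$$

The best test errs with probability at most half the affinity. Thus $(X_j,R)$ determines $B_j$ with error at most $0.04/2+e^{-4}/2<0.03$. Fano's inequality gives $H(B_j\mid X_j,R)\le0.2$ bits. By the chain rule, $\sum_jI(R;B_j\mid X_j)\le H(R)\le s$. Hence
$$H(B_J\mid J,X_J)\le0.2+s/n\le0.4.$$
If the posterior is Bernoulli$(p)$, a sample from it errs with probability $2p(1-p)$. This is at most half its entropy. ∎

**Theorem 2.** If $\delta\le\epsilon/100$, every $(\epsilon,\delta)$-DP stateless counter with an $s$-bit seed and error $\alpha$ satisfies
$$s+1=\Omega\left(\frac{T}{(\epsilon\alpha+\epsilon^{-2})^2}\right).$$

*Proof.* Take $k=\lfloor1/\epsilon\rfloor$, $n=5s+1$, and the least admissible $q$, which is $O(\epsilon\alpha+\epsilon^{-2})$. Suppose $400q^2n\le T$. Fix $J$, the earlier bits and the levels, and make all events after window $J$ empty. The two values of $B_J$ give streams $k$ neighbor steps apart. By group privacy, any guess of $B_J$ succeeds with probability at most $(e+ke\delta)/(1+e)<0.75$. This contradicts Lemma 3.1. ∎

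For constant $\epsilon$ and $\delta\le\epsilon/100$, the optimal error is therefore $\Theta(\sqrt{T/(s+1)})$ throughout $0\le s\le T/\log^5T$. For bounded $s$, fresh Gaussian noise alone attains it.

### 3.2 Computational Privacy

Let $\nu$ be a security parameter. An *efficient computationally private* counter runs in time $\mathrm{poly}(\nu)$ and satisfies the DP inequality against polynomial-size tests, with $\epsilon=1$ and negligible $\delta$ [19]. One-way functions are also taken to be secure against polynomial-size circuits. We use two known results.

- If one-way functions exist, so do pseudorandom generators of any polynomial stretch [13].
- If they do not, then for every polynomial-time $f$ on $\mathrm{poly}(\nu)$ uniform bits $x$ there is a polynomial-size randomized $A$ such that $(x,f(x))$ and $(A(f(x)),f(x))$ are within total variation $0.01$ for infinitely many $\nu$ [14].

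**Theorem 3.** For an absolute constant $c>0$, the following are equivalent.

1. One-way functions exist.
2. For every polynomial $T(\nu)$, there is an efficient computationally private stateless counter with a $\nu$-bit seed and error $O(\log^{3/2}T)$.
3. There is an efficient computationally private stateless counter whose horizon, seed length and error are efficiently computable, polynomially bounded positive integers with $(s+1)\alpha^2\le cT$ for all large $\nu$.

*Proof.* For (1)⇒(2), release $h_t+Z(t)$ with tree noise of scale $L$, which is private by Lemma 2.1. Sample the noise to negligible total variation from the generator's output. A violation of privacy or accuracy would distinguish that output from uniform. For (2)⇒(3), take $T=\nu^2$.

For (3)⇒(1), take $k=1$ and the least powers of two $q>2\alpha$ and $n>5s$. For small $c$, Lemma 3.1 applies. Let $f$ map all random bits of its experiment, including the seed and the fresh coins, to $(J,X_J)$. If one-way functions do not exist, read a guess of $B_J$ from $A(J,X_J)$. For infinitely many $\nu$, it succeeds with probability at least $0.79$. By averaging, this remains true for some fixed $J$, earlier bits and levels. We obtain a polynomial-size test between two neighboring streams. Privacy bounds its success by $e/(1+e)+o(1)<0.74$, a contradiction. ∎

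## 4 Item-by-Item Histograms

Call a stateless mechanism *item by item* if, given the seed, the estimates $\hat h_t^u$ are independent and the law of each depends on the stream only through $h_t^u$. The items may share the seed in any way. Both `KnownBase` and `UnkBase` have this form.

Let $\Delta_0=1$. With discrete Laplace tree noise, `UnkBase` reads at most $2T\min\{d,T\}$ entries, so Lemma 2.2 gives the upper bound in Table 1. For polylogarithmic error, it is nearly optimal in this class.

**Theorem 4.** Let $q=\lfloor2\alpha\rfloor+1$, $\delta\le1/(10q)$, and $T\ge Cq^2\log(2q)$ for a large constant $C$. Every $(1,\delta)$-DP item-by-item mechanism with error $\alpha$ has
$$s=\Omega\left(\frac{T\min\{d,T/q\}}{q^3\log(2q)}\right).$$

*Proof.* Put $\eta=1/(10q)$ and $\beta=\eta/6$. In the first half of the stream, give $\min\{d,\lfloor T/(2q)\rfloor\}$ items independent uniform counts $a_u\in\{0,\dots,q-1\}$. Leave the second half empty, and divide it into windows of $w=\lceil\eta^{-2}\ln(2/\beta)\rceil$ rounds.

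Order the pairs (window, item) lexicographically and fix one pair, with item $u$. Let $Y$ be the fraction of the window's rounds in which $\hat h_t^u>q/2$. Let $\Pi$ contain all the counts $a_{u'}$ and the values of $Y$ for earlier pairs. We show that $I:=I(R;Y\mid\Pi)\ge\eta/4$ nats. The chain rule, summed over all pairs, then proves the theorem.

Let $f(a)$ be the mean of $Y$ given the seed when $u$ has count $a$ throughout the window. By Hoeffding's inequality, $Y$ differs from this mean by more than $\eta$ with probability at most $\beta$. Accuracy and telescoping give $\mathbb E[f(a_u+1)-f(a_u)]\ge0.98/q$. Therefore
$$\Pr[f(a_u+1)-f(a_u)>4\eta]\ge5\eta.$$

Draw $Y^*$ from the law of $Y$ given $\Pi$, using independent randomness. Put $p=\Pr[|Y^*-f(a_u)|>\eta]$. The KL divergence of $(\Pi,R,Y)$ from $(\Pi,R,Y^*)$ is $I$. Since KL divergence is at least $\sum(\sqrt P-\sqrt Q)^2$, we get $p\le2\beta+2I$.

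Consider the test $|Y-Y^*|>2\eta$. It accepts with probability at most $\beta+p$. Now add the event $\{u\}$ in the first round of the window. The joint law of $(\Pi,R,Y^*)$ is unchanged, because earlier pairs involve earlier rounds or other items. So the test now accepts with probability at least $5\eta-\beta-p$.

Applying privacy for each fixed choice of counts and averaging gives
$$5\eta-\beta-p\le e(\beta+p)+\eta.$$
Hence $\eta\le\beta+p\le3\beta+2I$, and $I\ge\eta/4$. ∎

## 5 One-Shot Rounding with a Margin

To avoid Theorem 4, we round many coordinates together. We need the rounding to be stable under small $\ell_1$ changes while moving each coordinate only a little.

**Lemma 5.1.** For positive integers $m,M$, there is a random map $c:\mathbb Z^m\to\mathbb Z^m$, determined by $m$ uniform strings of $O(\log(2mM))$ bits, such that:

1. $\|c(x)-x\|_\infty=O(M\log(2m))$ for every $x$ and every realization of $c$;
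2. for each fixed $x$, with probability at least $1/4$, $c$ is constant on the $\ell_1$ ball of radius $M$ about $x$.

*Proof.* Give each $z\in\mathbb Z^m$ an independent rate-one exponential $E_z$. Put $w_z(x)=e^{-\|x-z\|_1/(2M)}$, $W=\sum_zw_z(x)<\infty$, and $\rho=2M\ln(20m)$. Let $c_0(x)$ be the minimizer of $E_z/w_z(x)$ if it is within $\rho+M$ of $x$ in $\ell_\infty$. Otherwise let $c_0(x)=x$.

At $x$, a given $z$ beats all competitors by a factor greater than $e$ with probability
$$\frac{w_z(x)/e}{w_z(x)/e+W-w_z(x)}\ge\frac{w_z(x)}{eW}.$$
It then wins on the whole ball, where each weight changes by a factor of at most $e^{1/2}$. The law $w_z(x)/W$ is that of $x$ plus independent $\mathrm{DLap}(2M)$ coordinates. It puts mass at least $0.9$ on $\|z-x\|_\infty\le\rho$. So $c_0$ is constant on the ball with probability at least $0.9/e>0.33$.

Let $P$ be the least power of two with $P\ge40mM$. Fix a realization of $c_0$ that is constant on the balls about at least a $0.33$ fraction of the points of the box $\{0,\dots,P-1\}^m$. At most a $0.05$ fraction of the points have balls that leave the box. Extend the restriction of $c_0$ to the box by $\bar c(x+Pv)=c_0(x)+Pv$ for $v\in\mathbb Z^m$. Finally, set $c(x)=\bar c(x+U)-U$ with $U$ uniform in the box. ∎

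The *margin* $\mu(x)$ is the largest $r\in\{0,\dots,M\}$ such that $c$ is constant on the $\ell_1$ ball of radius $r$ about $x$. Inclusion of balls gives
$$|\mu(x)-\mu(x')|\le\|x-x'\|_1.\tag{1}$$

## 6 Restricted $\ell_0$-sensitivity, Unknown Domain

This section proves our main result.

**Theorem 5.** For every $\gamma\in(0,1]$ there is a constant $C_\gamma$ such that the following holds for all $d,\Delta_0,T,\epsilon,\delta$. There is an $(\epsilon,\delta)$-DP stateless mechanism over an unknown domain with seed length at most
$$(\Delta_0T)^{1+\gamma}\log^{C_\gamma}\frac{\Delta_0T}{\epsilon\delta}+O\Big(\log d\cdot\log\frac{\Delta_0T}{\delta}\Big).$$
With probability at least $1-\delta$, its error on all items and rounds is at most $\big(\Delta_0\log(\Delta_0T/\delta)/\epsilon\big)^{C_\gamma}$.

The idea is to put the counts in groups of $b$ and to advance a group's noise only as that group receives events. This uses about $bT$ noise values in total. The noise hides the lasting effect of an extra event, but leaves a discrepancy until the group has received several more events.

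We therefore round each group's noisy vector in several ways and release a rounding with a large margin, which the discrepancy cannot change. Choosing that rounding requires private estimates of the margins. This is a problem of the same kind with $b$ times fewer cells, so we recurse.

To state the recursion, we generalize streams. A *signal* has events $i_1,\dots,i_T$, each a cell or $\emptyset$, and values $x_t^i\in\mathbb Z^{2K}$ for $0\le t\le T$. We require $x_t^i=x_{t-1}^i$ unless $i_t=i$. In round $t$, the mechanism sees $t$, the values $x_t$, and the number $N_t^i$ of events so far in each cell.

Two signals are *$V$-close*, for a positive integer $V$, if:

- their events agree, except possibly in one round where one of them is $\emptyset$; and
- $x_0=x_0'$ and $\mathrm{var}(x'-x)\le V$.

Fix $b\ge2$, an upper bound $n$ on the number of cells, and $\epsilon_0,\beta\in(0,1)$. For a large absolute constant $C$, set
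$$K=\lceil C\ln(nT/\beta)\rceil,\qquad g=2\lceil K/\epsilon_0\rceil+4.$$
The algorithm at depth $D$ handles $b^D\le n$ cells. Its error will be $A_DV$, for an integer $A_D$ that does not depend on $V$. For $D>1$, it uses
$$\ell=32KA_{D-1}+4,\qquad\lambda=2\ell gV,\qquad M=\lambda\ell/2,\qquad V'=8K\lambda.$$
These satisfy
$$M-2A_{D-1}V'=2\lambda.\tag{2}$$

Each group has a clock $\theta$. *Epoch* $k\ge0$ has weight $\tau_k(\theta)=\max\{0,\ell-|\theta-k\ell|\}$, and is *active* when its weight is positive. At most one epoch of each parity is active, and some epoch has weight at least $\ell/2$.

> **Algorithm 1.** $\texttt{NestedBase}_D(V)$; estimate a signal on $b^D$ cells
>
> **Input:** The round $t$, the values $x_t$, and the event counts $N_t$.
>
> If $D=1$, return $x_t+Z(t)$, where $Z$ is tree noise of scale $LV/\epsilon_0$. Otherwise split the cells into fixed groups of $b$. Group $G$ has value $x_t^G\in\mathbb Z^{2Kb}$ and total event count $N_t^G$.
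>
> **Table:** Roundings $c_1,\dots,c_K$ from Lemma 5.1 with parameters $(2Kb,M)$ and margins $\mu_1,\dots,\mu_K$. For each group, tree noise $Z^G$ of scale $LV/\epsilon_0$ and variables $\xi^G_1,\dots,\xi^G_{T+1}\sim\mathrm{DLap}(1/\epsilon_0)$. A table for the recursive call. All are independent.
>
> 1. For each group, clip the numbers $g/2+\xi^G_r$ to $[1,g]$ and let $S_1<S_2<\cdots$ be their partial sums. Set $\theta_t^G=|\{r\ge1:S_r\le N_t^G\}|$.
> 2. For each group, parity $p\in\{0,1\}$ and $j\in[K]$, let $k$ be the active epoch of parity $p$ and set
> $$y_t^G(p,j)=\min\{\mu_j(x_t^G+Z^G(k)),\ \lambda\tau_k(\theta_t^G)\}.$$
> Use $0$ if there is no such epoch.
> 3. Regard the groups as cells, with values $y_t^G$ and event counts $N_t^G$. Obtain $\hat y_t$ from $\texttt{NestedBase}_{D-1}(V')$.
> 4. For each group, choose $(p,j)$ maximizing $\hat y_t^G(p,j)$, breaking ties in a fixed order. Return $c_j(x_t^G+Z^G(k))$ for the active epoch $k$ of parity $p$, or $0$ if there is none.

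The summary $y$ is a signal, since $y_t^G$ changes only when $G$ receives an event.

**Lemma 6.1.** There are integers $A_D\le(O(K^4/\epsilon_0))^{2^D-1}$ such that, for every $V$, Algorithm 1 has the following properties.

- **(a)** Its outputs on $V$-close signals are $(2D\epsilon_0,D^2\beta)$-indistinguishable.
- **(b)** With probability at least $1-D\beta$, all coordinates in all rounds have error at most $A_DV$.
- **(c)** It reads only from a set of $O(DbK(T+K))$ entries determined by the events.

We prove this by induction over the next two subsections. For $D=1$, part (a) follows from Lemma 2.1, part (b) holds with $A_1=\lceil K^3/\epsilon_0\rceil$ by a union bound, and part (c) is immediate.

Now let $D>1$, and let $W$ denote the table without its recursive part. Call $W$ *good* for a signal if:

- (G1) every tree variable has absolute value at most $KLV/\epsilon_0$;
- (G2) every clock variable has absolute value at most $K/\epsilon_0$;
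- (G3) for every round and group, some coordinate of $y_t^G$ equals $M$.

The first two conditions fail with probability $O(nTKe^{-K})$. For the third, condition on the noise and the clocks, and take an epoch of weight at least $\ell/2$. Each rounding independently has margin $M$ at that epoch's noisy vector with probability at least $1/4$. So (G3) fails with probability at most $nT(3/4)^K$. Altogether, $W$ is good with probability at least $1-\beta$.

### 6.1 Privacy Analysis

We first align the runs on two close signals $X$ and $X'$. Primes refer to the second run.

**Lemma 6.2.** For $V$-close signals, there is a bijection $W\mapsto W'$ that fixes the roundings and changes probabilities by a factor of at most $e^{2\epsilon_0}$ in either direction. Whenever $W$ or $W'$ satisfies (G2), the runs $(X,W)$ and $(X',W')$ have these properties.

1. Corresponding clocks always differ by at most one.
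2. The noisy vectors $x_t^G+Z^G(k)$ of the two runs differ by at most $V$ in $\ell_1$, for all $t,G,k$.
3. The summaries $y$ and $y'$ are $V'$-close.

*Proof.* The statement is symmetric, so assume that any extra event belongs to $X'$. We omit the group superscript when working within one group.

*Clocks.* Only the group containing the extra event needs adjustment. Let that event occur at $t^*$, so that $N_t'=N_t+\mathbf 1\{t\ge t^*\}$. Let $r^*$ be the first index with $S_{r^*}>N_{t^*}$, and add one to $\xi_{r^*+1}$. The index $r^*$ is determined by variables that remain unchanged. This map is therefore a bijection, and it costs a factor of at most $e^{\epsilon_0}$.

Under (G2) for either table, nothing is clipped, so $S_r'=S_r+\mathbf 1\{r>r^*\}$. Ticks before $r^*$ occur before $t^*$ in both runs. For ticks after $r^*$, the extra event and the longer block cancel. Hence
$$\theta_t'=\theta_t+\mathbf 1\{N_t'=S_{r^*}\},\tag{3}$$
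which proves the first claim.

*Noise.* In each group put $\Delta_t=x_t'-x_t$. Set $t_0=0$. For $k\ge1$, let $t_k$ be the first time at which $\theta_t>(k-1)\ell$, or $T$ if there is none. Use Lemma 2.1 to arrange
$$Z'(k)=Z(k)-\Delta_{t_k}.$$
The times $t_k$ are nondecreasing, so these shifts have total variation at most $V$ over all groups. They cost a factor of at most $e^{\epsilon_0}$. They depend on the table only through the clock variables, so the combined map is a bijection. The noisy vectors differ by $\Delta_t-\Delta_{t_k}$, which proves the second claim.

*Summaries.* Their events differ as permitted. Also $y_0=y_0'$, since only epoch $0$ is active initially and $Z(0)=0$. Let $y^\circ$ be the summary computed from $x'$ and $Z'$ using the clocks $\theta$ of the first run.

By (3), $y'-y^\circ$ is supported on one group and one time interval. It is constant on that interval, because $N'$ is. Changing a clock by one changes each weight by at most one, and never replaces an active epoch by another of the same parity. So each of the $2K$ coordinates differs by at most $\lambda$, and
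$$\mathrm{var}(y'-y^\circ)\le4K\lambda.$$

Next, write $y^\circ-y$ as a sum of one term for each group and epoch. The term for epoch $k$ is supported on $I_k=\{t:\tau_k(\theta_t)>0\}$. If nonempty, this is an interval starting at $t_k$. Let $V_k$ be the variation of $\Delta$ within $I_k$. By (1), the term has $\ell_1$ norm at most $KV_k$ at each time.

On $I_k$ the clock takes at most $2\ell-1$ values. So $N$ takes at most $(2\ell-1)g$ values, and $N'$ takes at most $2\ell g$. The term is constant while $N'$ is constant, so its variation is at most $4\ell gKV_k$. Each time belongs to at most two intervals $I_k$ of a group. The $V_k$ therefore sum to at most $2V$ over all groups and epochs, and
$$\mathrm{var}(y^\circ-y)\le8\ell gKV=4K\lambda.$$
Adding the two bounds gives $\mathrm{var}(y'-y)\le V'$. ∎

Step 4 reads the data again, so it is not post-processing. The next lemma shows that it acts identically in the aligned runs. Call $\hat y$ *accurate* if it is within $A_{D-1}V'$ of $y$ in every coordinate and round.

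**Lemma 6.3.** If $W$ is good for $X$ and $\hat y$ is accurate, then Step 4 applied to $\hat y$ selects an active epoch in every group and round. It returns the same outputs in the runs $(X,W)$ and $(X',W')$.

*Proof.* By (G3) and (2), the selected coordinate satisfies $y_t^G(p,j)\ge2\lambda$. Its epoch therefore has weight at least $2$. The clocks differ by at most one, so the same epoch is active in the second run. The margin in the first run is at least $2\lambda\ge V$, and the noisy vectors differ by at most $V$. Hence $c_j$ rounds them to the same point. ∎

*Proof of Lemma 6.1(a).* Fix a set $\mathcal S$ of output sequences. Let $E(W')$ be the set of sequences $\hat y$ that Step 4 maps into $\mathcal S$ in the run $(X',W')$. Write $P_y$ for the law of the recursive output on $y$.

By induction, $W$ is good and $\hat y$ is accurate except with probability $D\beta$. Lemma 6.3, the inductive privacy guarantee, and Lemma 6.2 give
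$$
\begin{aligned}
\Pr_X[\mathcal S]&\le D\beta+\sum_{W\text{ good}}\Pr[W]\,P_y(E(W'))\\
&\le D\beta+(D-1)^2\beta+e^{2(D-1)\epsilon_0}\sum_{W\text{ good}}\Pr[W]\,P_{y'}(E(W'))\\
&\le D^2\beta+e^{2D\epsilon_0}\Pr_{X'}[\mathcal S].
\end{aligned}
$$
The same argument applies with $X$ and $X'$ exchanged. ∎

### 6.2 Utility and Seed Length Analysis

*Proof of Lemma 6.1(b) and (c).* Suppose $W$ is good and $\hat y$ is accurate, which has probability at least $1-D\beta$. By Lemma 6.3, each output is a rounding of a noisy vector. Its error is at most
$$KL^2V/\epsilon_0+O(M\log(4Kb)).$$
We have $M=\ell^2gV$, and both $L$ and $\log(4Kb)$ are $O(K)$. So we can take $A_D=O(K^4A_{D-1}^2/\epsilon_0)$, independently of $V$. This recurrence gives the stated bound.

A group with $N$ events in total reads only $\xi_1,\dots,\xi_N$. Its active epochs are at most $N$, so it reads at most $2N$ tree variables per coordinate. In particular, a group with no events reads none. Summing over groups gives $O(bKT)$ entries, and the roundings add $2bK^2$. The events of the summary are determined by the original events, so induction gives (c). ∎

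It remains to pass from signals to histograms.

*Proof of Theorem 5.* First let $\Delta_0=1$. Take $D=\lceil1/\gamma\rceil$, the least power of two $b$ with $b^D\ge2T$, and $n=b^D$. Then $b=O(T^\gamma)$. Set
$$H=\lceil\log_2(20T/\delta)\rceil,\qquad\epsilon_0=\frac{\epsilon}{2DH},\qquad\beta=\frac{\delta}{20D^2H}.$$

Store in the seed $H$ independent hash functions $\mathcal U\to[n]$, each drawn from a pairwise independent family. Each defines a signal: an item creates an event in its cell, and a cell's value is its count padded with zeros. The input in round $t$ is a function of $h_t$, and neighboring streams give $1$-close signals.

Run an independent copy of $\texttt{NestedBase}_D(1)$ on each signal. As in a count-min sketch, estimate an item by the minimum of its $H$ cell estimates. List it if its true count is positive and its estimate exceeds $A_D$.

*Utility.* Fix a set $\mathcal U^*$ of at most $T$ items containing all items of the stream. Except with probability $T2^{-H}$, every member of $\mathcal U^*$ is separated from all the others by at least one hash function. Together with Lemma 6.1(b), this shows that all estimates for $\mathcal U^*$ have error at most $A_D$, except with probability
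$$T2^{-H}+HD\beta\le\delta/10.$$
On this event, unlisted items have count at most $2A_D$.

*Privacy.* As in [21], we compare with a mechanism that knows both neighboring streams. Let $\mathcal U^*$ be the items of the stream with the extra event. The comparison mechanism lists each member of $\mathcal U^*$ whose estimate exceeds $A_D$, without checking its true count. For fixed hash functions, this is post-processing of the $H$ copies. Its outputs on the two streams are thus $(\epsilon,\delta/20)$-indistinguishable. On the event above, no item of count zero passes the threshold. So on each stream it is within total variation $\delta/10$ of our mechanism.

*Seed.* Given the hash functions, the stream determines a set of $O(HDbK(T+K))$ entries containing all those read. At every depth, the noise scales and the parameter $M$ are at most $(K/\epsilon_0)^{O_\gamma(1)}$. Lemma 2.2 therefore applies with $\eta=\delta/10$ and $w=O_\gamma(\log(T/(\epsilon\delta)))$. The hash functions take another $O(H\log(dn))$ bits. This gives the stated seed length, and the final additive privacy parameter is at most $\delta/20+4\delta/5<\delta$.

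For general $\Delta_0$, split each round into $\Delta_0$ rounds with at most one item each, and release only the last output. Use the mechanism above with horizon $\Delta_0T$ and parameters $(\epsilon/\Delta_0,\delta/(3\Delta_0))$. Group privacy completes the proof. ∎

## 7 Conclusion

For a stateless counter, an $s$-bit seed improves on independent noise by a factor of about $\sqrt s$. Doing better with an efficient mechanism requires both computational privacy and one-way functions. For histograms over large domains, the infimum of the exponents $a$ for which $\tilde O(T^a)$ seed bits allow polylogarithmic error is $2$ when items are treated separately and $1$ in general.

Theorem 5 is an existence result. Its rounding map is obtained by averaging, we do not claim polynomial running time, and the exponent in its error bound grows exponentially with $1/\gamma$. We leave open whether $T\,\mathrm{polylog}(T)$ bits suffice, whether histograms can match the counter's trade-off at larger errors, and whether the construction extends to adaptively chosen streams.
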